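\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\def\eps{\varepsilon}
\def\what{\widehat}
\def\wt{\widetilde}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\SVDr}{\operatorname{SVD}_r}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\mat}{\operatorname{mat}}
\newcommand{\Tr}{\operatorname{Tr}}
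\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Low-rank trace regression under pure differential privacy:\\ near-optimal rates and sample size in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix $M\in\RR^{d_1\times d_2}$ of rank at most $r$ is observed through $n$ Gaussian measurements with noise level $\sigma_\xi$. Let $d=d_1+d_2$. We give a polynomial-time estimator that is $\eps$-differentially private, with $\delta=0$, and has Frobenius error of order
$\sigma_\xi\sqrt{rd/n}+\sigma_\xi\, rd\log^{3/2}(n)/(n\eps)$
as soon as $n\ge \wt O(rd/\eps)$. The earlier bound of Zha (2024) has $\sigma_\xi+\sigma_r$ in the second term, where $\sigma_r$ is the $r$-th singular value of $M$. It also needs $\delta>0$ and an initialization that takes order $\kappa^4r^2d$ samples, where $\kappa$ is the condition number. Our estimator needs no initialization and no condition on $\kappa$ or $\sigma_r$. In every Schatten norm, its error matches a minimax lower bound up to a factor $\log^{3/2}n$ in the privacy budget. A second stage reduces the factor in the error to $\log^{1/2}n$ when the non-zero singular values exceed the estimation error. The main tool is an efficient, purely private mechanism for a sum of vectors whose output is close in total variation to a Gaussian law centered at the sum.
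\end{abstract}

\section{Introduction}
A $d_1\times d_2$ matrix of rank $r$ has about $r(d_1+d_2)$ degrees of freedom, and it can be recovered efficiently from that many Gaussian measurements \citep{candes2011}. When each measurement belongs to an individual, one would like to keep this guarantee under differential privacy (DP) \citep{dwork2006}. \citet{zha2024} proved upper and lower bounds for this problem. They differ by a term proportional to the smallest non-zero singular value of the matrix, and the sample size of the complete procedure is quadratic in the rank. This paper removes both losses, and does so under pure differential privacy.

\paragraph{Trace regression model} The data set $Z=\{(X_i,y_i)\}_{i=1}^n$ is generated by
\begin{equation}\label{eq:model}
y_i=\ip{X_i}{M}+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $\ip{X}{M}=\Tr(X^\top M)$ and $M$ lies in
$$\MM_r(R):=\{M\in\RR^{d_1\times d_2}:\ \operatorname{rank}(M)\le r,\ \|M\|\le R\}.$$
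Here $\|\cdot\|$ is the spectral norm, $1\le r\le d_1\wedge d_2$ and $R>0$.

\paragraph{Differential privacy} Two data sets are neighbours if one is obtained from the other by replacing a single pair $(X_i,y_i)$ with an arbitrary pair. A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\PP(\mathcal A(Z)\in\calS)\le e^\eps\,\PP(\mathcal A(Z')\in\calS)+\delta$ for all neighbours $Z,Z'$ and all measurable $\calS$. The case $\delta=0$ is called pure DP, or $\eps$-DP, and implies all the others. The inequality must hold whether or not the data follow (\ref{eq:model}). We take $0<\eps\le1$ throughout.

\paragraph{Gaussian measurement matrices} We use the design of \citet{zha2024}. For the noise, a second moment is enough.

\begin{assum}[Gaussian design]\label{as:design}
The variables $X_1,\dots,X_n,\xi_1,\dots,\xi_n$ are independent, $\EE\xi_i^2\le\sigma_\xi^2$, and $\vect(X_i)\sim\calN(0,\Lambda_i)$ with $0\prec C_lI\preceq\Lambda_i\preceq C_uI$. The matrices $\Lambda_i$ and the bounds $r$, $R$, $\sigma_\xi$ are public.
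\end{assum}

\paragraph{Notations} We put $d=d_1+d_2$ and $\kappa_\Lambda=C_u/C_l$. The singular values of $M$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $\sigma_{\min}$ is the smallest non-zero one ($\sigma_{\min}=\infty$ if $M=0$). The Schatten-$q$ norm is $\|\cdot\|_q$, and $\|\cdot\|_F$ is the Frobenius norm. For vectors, $\|\cdot\|$ is Euclidean. We write $\OO_{d,k}$ for the $d\times k$ matrices with orthonormal columns, $B^\dagger$ for the pseudo-inverse, $\SVDr(B)$ for a rank-$r$ truncated singular value decomposition, and $\mat$ for the inverse of $\vect$. The symmetric dilation of $B\in\RR^{d_1\times d_2}$ is
$$B_*=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}\in\RR^{d\times d}.$$
It has the same spectral norm as $B$ and twice the rank. The letters $c,C,C_1,C_2,\dots$ denote positive absolute constants, and $\wt O$ hides logarithms. For $\gamma\in\{1/2,3/2\}$, our rates and sample sizes are expressed through
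\begin{equation}\label{eq:alpha}
\alpha_\gamma(m):=\sqrt{\frac dm}+\frac{\sqrt r\,d\log^\gamma n}{m\eps},
\qquad
n_\gamma:=\kappa_\Lambda\, rd+\sqrt{\kappa_\Lambda}\,\frac{rd\log^\gamma n}{\eps}.
\end{equation}

\subsection{Main results}
In this summary $C_l$ and $C_u$ are constants and $d\ge\log n$. Theorem 3 of \citet{zha2024}, which is stated for $\delta>0$, bounds the Frobenius error of a private Riemannian gradient method by a multiple of
\begin{equation}\label{eq:zha}
\sigma_\xi\sqrt{\frac{rd\log d}{n}}+(\sigma_\xi+\sigma_r)\frac{rd}{n\eps}\log^{3/2}(n)\log^{1/2}\Big(\frac{\log n}{\delta}\Big).
\end{equation}
The method starts within a small multiple of $\sigma_r$ from $M$. Corollary 1 there supplies such a point when $n\ge\wt O\big((\kappa^4r^2+\kappa^2\kappa_\xi^2r)d\big)$, where $\kappa=\sigma_1/\sigma_r$ and $\kappa_\xi=\sigma_\xi/\sigma_r$. The sensitivities in that analysis are bounded on an event of high probability under the model, and not over all neighbouring data sets.

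Our main result is Theorem \ref{thm:main}. It gives a polynomial-time estimator $\wt M$ that is $\eps$-DP on all data sets. For every $M\in\MM_r(R)$, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:intro}
\|\wt M-M\|_q\lesssim r^{1/q}\left\{\sigma_\xi\sqrt{\frac dn}+\sigma_\xi\frac{\sqrt r\,d\log^{3/2}n}{n\eps}+R\exp\Big(-\frac{c\,n\eps}{rd\log^{3/2}n}\Big)\right\}
\end{equation}
for all $q\in[1,\infty]$. By Corollary \ref{cor:size}, the last term can be dropped once
$$n\gtrsim\frac{rd}{\eps}\log^{3/2}(n)\log\Big(2+\frac{\sqrt rR}{\sigma_\xi}\Big).$$
This sample size is nearly linear in $rd$ and involves neither $\kappa$ nor $\sigma_r$. Taking $q=2$ shows that $\sigma_r$, $\log d$ and the factor containing $\delta$ can all be deleted from (\ref{eq:zha}).

Theorem \ref{thm:lower} shows that all three terms of (\ref{eq:intro}) are necessary under pure DP, apart from the factors $\log^{3/2}n$. Theorem \ref{thm:refine} lowers the Frobenius cost of privacy to $\sigma_\xi rd\sqrt{\log n}/(n\eps)$ under a signal-to-noise condition weaker than the one used for (\ref{eq:zha}).

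These upper bounds rest on Theorem \ref{thm:gauss}, a purely private substitute for the Gaussian mechanism. It lets us run subspace iteration with $\delta=0$, releasing only $O(rd)$ numbers at a time.

\subsection{Motivations and related works}
Without privacy, the rate $\sigma_\xi\sqrt{rd/n}$ is classical \citep{candes2011,rohde2011}. The cost of privacy in linear regression was studied by \citet{cai2021}. Purely private regression in polynomial time was obtained by \citet{anderson2025} and \citet{chending2026}. These methods do not use the rank, so their sample size for (\ref{eq:model}) is at least of order $d_1d_2/\eps$. Selection from a cover has a privacy cost governed by metric entropy \citep{bun2019}, but takes exponential time. Generic conversion from approximate to pure DP \citep{lin2025} requires $\delta$ to be exponentially small in the output dimension, which would inflate the second term of (\ref{eq:zha}) by a factor of at least about $\sqrt{rd}$.

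Recently, \citet{chensri2026} obtained efficient pure DP algorithms for several sparse and low-rank problems by sampling a sketch of a convex relaxation. Trace regression is not among their applications, and their sparse mean estimator has sample size quadratic in the sparsity. We know of no earlier polynomial-time pure DP estimator for (\ref{eq:model}) with sample size nearly linear in $rd$.

Several of our ingredients have precedents. Semidefinite scores for the exponential mechanism \citep{mcsherry2007} were developed by \citet{hopkins2022}. \citet{chending2026} approximate the empirical mean of Gaussian data under pure DP, with the Euclidean error that Theorem \ref{thm:gauss} gives for nearly isotropic data, up to logarithms. A ``quasi-Gaussian'' exponential mechanism also appears in work on covariance estimation (arXiv:2612.20070). What we need from Theorem \ref{thm:gauss} is the law of the error, since a bound on its norm is too weak for a power method. The noisy power method was analyzed by \citet{hardt2014} and \citet{balcan2016}; see \citet{ene2026} for gap-free private PCA. Our outer loop is a form of singular value projection \citep{jain2010}. Shrinking the clipping range as the estimate improves is an idea of \citet{biswas2020} and, in regression, \citet{varshney2022}. Dithered signs and adaptively centered thresholds come from one-bit compressed sensing \citep{dirksen2021,baraniuk2017}.

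\subsection{Organization}
Section \ref{sec:spectral} builds a private spectral estimator from the new mechanism. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:upper} gives the final estimator and its guarantees. Section \ref{sec:disc} discusses the role of $\sigma_r$ and what remains open. All proofs are in Appendices \ref{app:gauss} to \ref{app:lemmas}.

\section{DP-spectral estimation}\label{sec:spectral}
Section \ref{sec:gauss} describes the mechanism for sums. Section \ref{sec:alg} uses it to estimate the difference between $M$ and a current guess, and Section \ref{sec:guar} states the guarantees of that estimator.

\subsection{A purely private mechanism with Gaussian output}\label{sec:gauss}
Suppose that $m$ individuals hold vectors $z_1,\dots,z_m\in\RR^p$, and that a public matrix $S\succeq0$ is expected to be close to $\sum_iz_iz_i^\top$. Given a noise level $s>0$ and a privacy parameter $\tau\in(0,1]$, define for $x\in\RR^p$
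\begin{equation}\label{eq:H}
H_z(x):=\sup_{W\succeq uu^\top}\left\{\ip ux-\frac12\Big\langle s^2I+\frac S\tau,W\Big\rangle-\sum_{i=1}^m\max\Big(\ip u{z_i}-\frac{z_i^\top Wz_i}{2\tau},\,-\frac{3\tau}2\Big)\right\}.
\end{equation}
The supremum is over $u\in\RR^p$ and symmetric $W\in\RR^{p\times p}$, and is a semidefinite program. Each term of the sum lies in an interval of length $2\tau$, which gives privacy. When the first argument attains every maximum, the objective is linear in $(u,W)$ and its supremum is a quadratic function of $x-\sum_iz_i$. This produces the Gaussian shape.

\begin{algorithm}[ht]
\caption{Purely private release of a sum}\label{alg:gauss}
\begin{algorithmic}
\State \textbf{Input}: $z_1,\dots,z_m\in\RR^p$; public $S\succeq0$, $s>0$, $\tau\in(0,1]$ and $\beta\in(0,1/2]$.
\State Set $a\gets8\sqrt{\log(3mp/\beta)}$ and $\calB\gets[-s(m+a),s(m+a)]^p$.
\State Let $\pi_z$ be the probability density on $\calB$ proportional to $\exp(-H_z)$.
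\State \textbf{Return}: a random point whose density is within a factor $e^{\pm(\tau\wedge\beta)/2}$ of $\pi_z$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Privacy and output law of Algorithm \ref{alg:gauss}]\label{thm:gauss}
Algorithm \ref{alg:gauss} is $5\tau$-DP with respect to the replacement of one $z_i$ by any vector. It can be implemented in time polynomial in the input size, $1/\tau$ and $1/\beta$. Suppose moreover that
\begin{equation}\label{eq:gausscond}
\max_i\|z_i\|\le\frac{\tau s}{a}\qquad\text{and}\qquad\Big\|\sum_{i=1}^mz_iz_i^\top-S\Big\|\le\frac{\tau s^2}{2}.
\end{equation}
Then the law of the output is within total variation distance $\beta$ of $\calN(\sum_iz_i,\Gamma)$, where
$$\Gamma:=s^2I-\frac1\tau\Big(\sum_{i=1}^mz_iz_i^\top-S\Big),\qquad \frac{s^2}2I\preceq\Gamma\preceq\frac{3s^2}2I.$$
\end{thm}

The proof is in Appendix \ref{app:gauss}. The first condition in (\ref{eq:gausscond}) asks for the noise level of the ordinary Gaussian mechanism with $\delta$ of order $\beta/(mp)$. Here $\beta$ affects only accuracy. If (\ref{eq:gausscond}) fails, the output may be useless, but it is still purely private.

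\subsection{Algorithm for DP-spectral estimation}\label{sec:alg}
Let $M_0$ be a public matrix of rank at most $r$ with $\|M-M_0\|\le\rho$. We estimate $\Delta=M-M_0$ from a batch of $m$ observations. Each residual is replaced by a random sign $b_i$, and each $X_i$ by a normalized matrix $G_i$. The mean of $b_iG_i$ is proportional to $\Delta$. Since $b_i^2=1$, its second moment is known exactly and does not depend on $M$ or the noise. This provides the matrix $S$ in Theorem \ref{thm:gauss}.

We access the sum $\sum_i(b_iG_i)_*$ only through products with matrices $Q\in\OO_{d,k}$, where $k\le16r$. Let $\mathcal L_Q$ be the matrix of the linear map $\vect(B)\mapsto\vect(B_*Q)$. By $\textsc{Query}(Q)$ we mean the output of Algorithm \ref{alg:gauss}, reshaped as a $d\times k$ matrix, on the input
\begin{equation}\label{eq:query}
\begin{gathered}
z_i=b_i\,\mathcal L_Q\vect(G_i),\qquad S=C_l\sum_i\mathcal L_Q\Lambda_i^{-1}\mathcal L_Q^\top,\\
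s=C_1\Big(\sqrt m+\frac{\sqrt{rd\log n}}{\tau}\Big),\qquad\beta=n^{-20}.
\end{gathered}
\end{equation}
The index $i$ runs over the batch, and $C_1$ is a large absolute constant.

For matrices $A_1,\dots,A_T$, let $\operatorname{med}(A_1,\dots,A_T)$ be an $A_t$ that minimizes the radius of the smallest spectral norm ball centered at $A_t$ containing more than half of the list. This is the median used by \citet{hsu2016}.

\begin{algorithm}[ht]
\caption{Purely private spectral estimation of $M-M_0$}\label{alg:spec}
\begin{algorithmic}
\State \textbf{Input}: a batch of $m$ pairs $(X_i,y_i)$; public $M_0$ and $\rho>0$; privacy budget $\eps$.
\State Set $\lambda\gets4(\sigma_\xi^2+2rC_u\rho^2)^{1/2}$, $k\gets(16r)\wedge d$, $T\gets\lceil20\log n\rceil$ and $\tau\gets\eps/(5T)$.
\State Draw independent $w_i$ uniformly from $[-\lambda,\lambda]$ and compute
$$b_i\gets\operatorname{sign}\big(y_i-\ip{X_i}{M_0}+w_i\big)\in\{\pm1\},\qquad G_i\gets\sqrt{C_l}\,\mat\big(\Lambda_i^{-1}\vect(X_i)\big).$$
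\State Fix any $Q_0\in\OO_{d,k}$.
\For{$t=1,\dots,T$}
\State $Y_t\gets\textsc{Query}(Q_{t-1})$ and $A_t\gets Y_tQ_{t-1}^\top$.
\State Let $Q_t\in\OO_{d,k}$ be the orthonormal factor in a QR decomposition of $Y_t$.
\EndFor
\State $\what A\gets\operatorname{med}(A_1,\dots,A_T)$.
\State \textbf{Return}: $\what\Delta$, the upper right $d_1\times d_2$ block of $\lambda\what A/(m\sqrt{C_l})$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and utility guarantees of the spectral estimator}\label{sec:guar}
Nothing is known about the singular values of $\Delta$ beyond their upper bound. We therefore need an analysis of subspace iteration that uses no eigengap. The next lemma is proved in Appendix \ref{app:power}.

\begin{lem}[Subspace iteration without a gap]\label{lem:power}
Let $A\in\RR^{d\times d}$ be symmetric and within spectral distance $s\sqrt d$ of a matrix of rank at most $h$, where $h\ge1$. Let $k=(4h)\wedge d$ and $T\ge8$. Run the loop of Algorithm \ref{alg:spec} with $Y_t=AQ_{t-1}+E_t$. Assume that, given the past, $\vect(E_t)$ is centered Gaussian with covariance between $s^2I/2$ and $3s^2I/2$. Then $\|\what A-A\|\le Cs\sqrt d$ with probability at least $1-(1+\|A\|/s)e^{-T}-2Te^{-20d}$.
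\end{lem}

\begin{thm}[Privacy and utility of $\what\Delta$]\label{thm:spec}
Algorithm \ref{alg:spec} is $\eps$-DP. Suppose that Assumption \ref{as:design} holds, $n\ge3$ and $\log n\le d\le m\le n$. Let $M$ and $M_0$ be fixed matrices of rank at most $r$ with $\|M-M_0\|\le\rho$. Then, with probability at least $1-30n^{-19}$,
\begin{equation}\label{eq:spec}
\|\what\Delta-(M-M_0)\|\le\frac\rho{16}+C_2\frac{\lambda}{\sqrt{C_l}}\,\alpha_{3/2}(m).
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:spec}. The first term of (\ref{eq:spec}) is the bias of the signs. The second is proportional to $\sigma_\xi+\sqrt{rC_u}\rho$, and its part involving $\rho$ is a small fraction of $\rho$ once $m\gtrsim n_{3/2}$. So a batch of that size halves the error until the noise dominates the residuals.

\section{Minimax lower bounds}\label{sec:lower}
The following theorem is the benchmark for Section \ref{sec:upper}. Its proof is in Appendix \ref{app:lower}.

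\begin{thm}\label{thm:lower}
Let Assumption \ref{as:design} hold with $\xi_i\sim\calN(0,\sigma_\xi^2)$. For every $q\in[1,\infty]$ and every $\eps$-DP estimator $\what M$, there is an $M\in\MM_r(R)$ such that, with probability at least $1/2$,
\begin{equation}\label{eq:lower}
\|\what M-M\|_q\ge c\,r^{1/q}\min\Bigg\{R,\ \underbrace{\frac{\sigma_\xi}{\sqrt{C_u}}\sqrt{\frac dn}}_{l_1}+\underbrace{\frac{\sigma_\xi}{\sqrt{C_u}}\frac{\sqrt r\,d}{n\eps}}_{l_2}+\underbrace{R\exp\Big(-\frac{2n\eps}{rd}\Big)}_{l_3}\Bigg\}.
\end{equation}
\end{thm}

The terms $l_1$ and $l_2$ appear in Theorem 2 of \citet{zha2024}. We derive them for the class $\MM_r(R)$ together with $l_3$, using the packing and coupling arguments of \citet{hardt2010} and \citet{acharya2021}. The term $l_3$ shows that pure DP requires some prior bound $R$. It also shows that, for large $\sqrt{rC_u}R/\sigma_\xi$, a Frobenius error of $\sigma_\xi/\sqrt{C_u}$ requires
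\begin{equation}\label{eq:needn}
n\gtrsim\frac{rd}{\eps}\log\frac{\sqrt{rC_u}R}{\sigma_\xi}.
\end{equation}

\section{Upper bounds with pure differential privacy}\label{sec:upper}
Algorithm \ref{alg:main} starts at zero and applies Algorithm \ref{alg:spec} to disjoint batches, halving a bound on the spectral error each time. Its schedule does not depend on the data. For $j\ge0$ and $\gamma\in\{1/2,3/2\}$, put
\begin{equation}\label{eq:schedule}
\rho_j=2^{-j}R,\qquad g_j=4\Big(\frac{\sigma_\xi^2}{C_l\rho_j^2}+2r\kappa_\Lambda\Big)^{1/2},\qquad
m_j=\Big\lceil C_3\Big(g_j^2d+g_j\frac{\sqrt r\,d\log^\gamma n}{\eps}\Big)\Big\rceil,
\end{equation}
where $C_3=(16C_2)^2\vee1$. Let $J\ge0$ be the largest integer with $\sum_{j<J}m_j\le n/2$. The other half of the sample is kept for an optional second stage.

\begin{algorithm}[ht]
\caption{Purely private singular value projection for trace regression}\label{alg:main}
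\begin{algorithmic}
\State \textbf{Input}: the data set $Z$; public $\{\Lambda_i\}$, $r$, $R$, $\sigma_\xi$; privacy budget $\eps$.
\State Compute (\ref{eq:schedule}) with $\gamma=3/2$, and fix disjoint batches of sizes $m_0,\dots,m_{J-1}$.
\State $M_0\gets0$.
\For{$j=0,\dots,J-1$}
\State Obtain $\what\Delta_j$ from Algorithm \ref{alg:spec} on batch $j$, with center $M_j$ and radius $\rho_j$.
\State $M_{j+1}\gets\SVDr(M_j+\what\Delta_j)$.
\EndFor
\State \textbf{Return}: $\wt M\gets M_J$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Algorithm \ref{alg:main} is $\eps$-DP and runs in polynomial time. Suppose that Assumption \ref{as:design} holds, $n\ge3$ and $d\ge\log n$. Then, for every $M\in\MM_r(R)$, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:main}
\|\wt M-M\|_q\le C\,r^{1/q}\min\Bigg\{R,\ \underbrace{\frac{\sigma_\xi}{\sqrt{C_l}}\sqrt{\frac dn}}_{u_1}+\underbrace{\frac{\sigma_\xi}{\sqrt{C_l}}\frac{\sqrt r\,d\log^{3/2}n}{n\eps}}_{u_2}+\underbrace{R\exp\Big(-\frac{c\,n}{n_{3/2}}\Big)}_{u_3}\Bigg\}
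\end{equation}
simultaneously for all $q\in[1,\infty]$.
\end{thm}

For bounded $\kappa_\Lambda$, the term $u_1$ matches $l_1$ up to a constant. The terms $u_2$ and $u_3$ are $l_2$ and $l_3$ with $\eps$ replaced by a constant multiple of $\eps/\log^{3/2}n$. The noiseless case $\sigma_\xi=0$ is included.

\begin{cor}\label{cor:size}
In the setting of Theorem \ref{thm:main}, let $\sigma_\xi>0$ and
\begin{equation}\label{eq:size}
n\ge C_4\,n_{3/2}\log\Big(2+\frac{\sqrt{rC_u}R}{\sigma_\xi}\Big).
\end{equation}
Then $u_3$ may be omitted from (\ref{eq:main}). In particular, with probability at least $1-n^{-10}$,
$$\|\wt M-M\|_F\le C\frac{\sigma_\xi}{\sqrt{C_l}}\Big(\sqrt{\frac{rd}n}+\frac{rd\log^{3/2}n}{n\eps}\Big).$$
\end{cor}

For bounded $\kappa_\Lambda$, condition (\ref{eq:size}) is within a factor $\log^{3/2}n$ of the necessary condition (\ref{eq:needn}). If also $n\ge rd\log^3(n)/\eps^2$, the estimator attains the non-private minimax rate in every Schatten norm with no logarithmic loss.

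One factor $\log n$ in $u_2$ pays for the $T$ queries that locate the singular subspaces. Once the error is well below $\sigma_{\min}$, the current iterate locates them already. A single query per batch then suffices, as in Riemannian gradient descent \citep{wei2016,zha2024}. Define the \emph{one-query version} of Algorithm \ref{alg:spec} as follows. Take $k=2r$ and $\tau=\eps/5$, choose $Q\in\OO_{d,2r}$ whose range contains that of $(M_0)_*$, and replace the loop and the median by
\begin{equation}\label{eq:onequery}
Y\gets\textsc{Query}(Q),\qquad\what A\gets YQ^\top+QY^\top(I-QQ^\top).
\end{equation}
After computing $\wt M$, run Algorithm \ref{alg:main} again on unused observations. In this second run, start from $\wt M$, replace $R$ by $\rho_J$, take $\gamma=1/2$, and use the one-query version. Call the result $\wt M^+$.

\begin{thm}\label{thm:refine}
The estimator $\wt M^+$ is $\eps$-DP and is computed in polynomial time. Under the conditions of Corollary \ref{cor:size}, suppose that $\sigma_{\min}\ge C_5\,\sigma_\xi\,\alpha_{3/2}(n)/\sqrt{C_l}$. Then, with probability at least $1-n^{-10}$, for all $q\in[1,\infty]$,
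$$\|\wt M^+-M\|_q\le C\,r^{1/q}\frac{\sigma_\xi}{\sqrt{C_l}}\Big(\sqrt{\frac dn}+\frac{\sqrt r\,d\sqrt{\log n}}{n\eps}\Big).$$
\end{thm}

If $M$ has rank $r$ and $C_l$ is a constant, the signal condition reads $n\gtrsim\kappa_\xi^2d+\kappa_\xi\sqrt r\,d\log^{3/2}(n)/\eps$. The two corresponding requirements in Theorem 3 of \citet{zha2024} are larger by factors of at least $r$ and $\sqrt r$, for a constant step size. The three results of this section are proved in Appendix \ref{app:main}.

\section{Discussion}\label{sec:disc}
\citet{zha2024} removed $\sigma_r$ from (\ref{eq:zha}) only under a weaker notion of privacy that leaves the $X_i$ unprotected, and asked whether a lower bound containing $\sigma_r$ holds under the usual notion. Corollary \ref{cor:size} answers this in the negative whenever (\ref{eq:size}) holds. The factor arises from calibrating every step to the initial error. In Algorithm \ref{alg:main} the range $\lambda$ shrinks with the error, and the size of the signal survives only in the exponentially small term $u_3$.

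We have not closed the logarithmic gap between $u_2,u_3$ and $l_2,l_3$. The algorithm also relies on the design covariances being known. Its running time is a polynomial of high degree, and we assume exact real arithmetic for linear algebra and elementary random draws.

The failure probability $n^{-10}$ can be replaced by any fixed power of $1/n$ by changing constants. An exponentially small failure probability at the same sample size is a different matter. It would make the estimator robust to a proportional number of corrupted observations \citep{georgiev2022}, and there is statistical query evidence that robust matrix sensing needs quadratically many samples in polynomial time \citep{li2023}. This is why we do not obtain the private estimator from a robust one.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}
Part 1 treats privacy and running time, and Part 2 identifies the output law. The substitution $(z_i,x,S,u,W)\mapsto(z_i/s,x/s,S/s^2,su,s^2W)$ allows us to assume $s=1$.

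\subsection{Part 1}
If $W\succeq uu^\top$ and $t=\ip u{z_i}$, then
$$\ip u{z_i}-\frac{z_i^\top Wz_i}{2\tau}\le t-\frac{t^2}{2\tau}\le\frac\tau2 .$$
Each term of the sum in (\ref{eq:H}) therefore lies in $[-3\tau/2,\tau/2]$. The feasible set and the other terms do not depend on the data, so $|H_z-H_{z'}|\le2\tau$ for neighbouring inputs. It follows that $\pi_z\le e^{4\tau}\pi_{z'}$ on $\calB$. Approximate sampling contributes a factor of at most $e^{\tau/2}$ for each of the two inputs. This proves $5\tau$-DP.

As a supremum of affine functions, $H_z$ is convex. The objective in (\ref{eq:H}) vanishes at $(u,W)=(0,0)$. Since $\|u\|^2\le\Tr W$, it is always at most
$$\|u\|\|x\|-\tfrac12\Tr W+\tfrac32m\le\|x\|^2-\tfrac14\Tr W+\tfrac32m .$$
For $x\in\calB$ we may thus add the constraint $\Tr W\le L^2:=4p(m+a)^2+6m$. Hence $H_z$ is finite and $L$-Lipschitz on $\calB$. The objective is concave in $(u,W)$, and $W\succeq uu^\top$ is the linear matrix inequality $\left(\begin{smallmatrix}1&u^\top\\u&W\end{smallmatrix}\right)\succeq0$. The restricted feasible set is bounded and contains a ball of constant radius around $(0,I)$. So the ellipsoid method evaluates $H_z$ to any accuracy $\zeta'$ in time polynomial in the input size and $\log(1/\zeta')$. We now use the following known result.

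\begin{lem}[\citealp{applegate1991}; Section 6 of \citealp{bassily2014}]\label{lem:sample}
Let $H$ be convex and $L$-Lipschitz on a cube of side $w$ in $\RR^p$, and let $0<\zeta<1$. With a number of steps and evaluations of $H$ polynomial in $p$, $Lw$ and $1/\zeta$, one can draw a point whose density is everywhere within a factor $e^{\pm\zeta}$ of the probability density proportional to $e^{-H}$ on the cube.
\end{lem}

The sampler runs a lazy Metropolis walk on a grid and returns a uniform point of the last cell. Its analysis is through conductance. If $H$ is replaced by a deterministic approximation with error $\zeta'\le1$, all stationary probabilities and edge flows change by factors of at most $e^{2\zeta'}$. The conductance then changes by a constant factor, and the lemma holds with $\zeta+O(\zeta')$ in place of $\zeta$. Taking $\zeta$ and $\zeta'$ to be small multiples of $\tau\wedge\beta$ implements Algorithm \ref{alg:gauss} on every input.

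\subsection{Part 2}
Assume (\ref{eq:gausscond}) and put $\mu=\sum_iz_i$. The bounds on $\Gamma$ are immediate. Also $a\ge8$ and $\|\mu\|\le m$. Consider the symmetric convex set
$$\calK=\big\{v\in\RR^p:\ |v_j|\le a\text{ for all }j,\quad|\ip{\Gamma^{-1}v}{z_i}|\le\tau\text{ for all }i\big\}.$$
It satisfies $\mu+\calK\subset\calB$.

\medskip\noindent\emph{Step 1: the score is quadratic on $\mu+\calK$.} Replacing each maximum in (\ref{eq:H}) by its first argument can only increase the objective. At $x=\mu+v$ the objective is therefore at most
$$\ip uv-\tfrac12\ip\Gamma W\le\ip uv-\tfrac12u^\top\Gamma u\le\tfrac12v^\top\Gamma^{-1}v .$$
For $v\in\calK$, take $u=\Gamma^{-1}v$ and $W=uu^\top$. Each $t=\ip u{z_i}$ has $|t|\le\tau$, so $t-t^2/(2\tau)\ge-3\tau/2$, and all the inequalities above are equalities. Thus $H_z(\mu+v)=\frac12v^\top\Gamma^{-1}v$ on $\calK$. Consequently $\pi_z$ and $\calN(\mu,\Gamma)$ have the same conditional law on $\mu+\calK$.

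\medskip\noindent\emph{Step 2: the Gaussian mass of $\calK/2$.} If $v\sim\calN(0,\Gamma)$, then $v_j$ has variance at most $3/2$, and $\ip{\Gamma^{-1}v}{z_i}$ has variance $z_i^\top\Gamma^{-1}z_i\le2\tau^2/a^2$. A union bound gives
$$\PP(v\notin\calK/2)\le\eta:=2(m+p)e^{-a^2/16}\le4mp\Big(\frac\beta{3mp}\Big)^4 .$$

\medskip\noindent\emph{Step 3: the mass of $\mu+\calK$ under $\pi_z$.} The measure $\pi_z$ has a log-concave density and $\calK$ is convex. By the theorem of \citet{prekopa1971}, the function $f(t)=\log\pi_z(\mu+t\calK)$ is concave on $(0,\infty)$. Steps 1 and 2 give
$$f(1)-f(1/2)\le-\log(1-\eta)\le2\eta .$$
The set $\calK$ contains the Euclidean ball of radius $a/2$, while $\calB-\mu$ lies in the ball of radius $\sqrt p(2m+a)$. Hence $f(t_0)=0$ for $t_0=3m\sqrt p$. By concavity,
$$-f(1)=f(t_0)-f(1)\le2(t_0-1)\big(f(1)-f(1/2)\big)\le4\eta t_0\le\beta/2 .$$
So both $\pi_z$ and $\calN(\mu,\Gamma)$ put mass at least $1-\beta/2$ on $\mu+\calK$. By Step 1, their total variation distance is at most $\beta/2$. Approximate sampling adds at most $\beta/2$. \qed

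\section{Proof of Theorem \ref{thm:spec}}\label{app:spec}
Part 1 proves privacy, Part 2 studies the non-private sum, and Part 3 bounds the error. Part 4 records the analogous bound for the one-query version.

\subsection{Part 1}
Fix the dithers $w_i$, which are independent of the data. Given the earlier answers, $Q_{t-1}$ is fixed, $S$ and $s$ are public, and $z_i$ depends on the data only through $(X_i,y_i)$. By Theorem \ref{thm:gauss}, each answer is $5\tau$-DP given the earlier ones. By composition, $(Y_1,\dots,Y_T)$ is $\eps$-DP, and $\what\Delta$ is a function of it. Averaging over the dithers preserves the privacy inequality.

\subsection{Part 2}
Put $\Delta=M-M_0$ and $e_i=\ip{X_i}\Delta+\xi_i$. Since $\Delta$ has rank at most $2r$,
$$\EE e_i^2\le\sigma_\xi^2+2rC_u\rho^2=\lambda^2/16,\qquad\text{so}\qquad p_i:=\PP(|e_i|<\lambda)\ge15/16 .$$
Averaging over $w_i$ shows that $\EE(b_i\mid X_i,\xi_i)$ equals $e_i/\lambda$ truncated to $[-1,1]$. Gaussian integration by parts, conditionally on $\xi_i$, gives $\EE\,b_i\vect(X_i)=(p_i/\lambda)\Lambda_i\vect(\Delta)$. Let $\bar p\in[15/16,1]$ be the average of the $p_i$. Then the matrix $A:=\sum_i(b_iG_i)_*$ satisfies
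\begin{equation}\label{eq:mean}
\EE A=\frac{m\sqrt{C_l}}{\lambda}\,\bar p\,\Delta_*,
\end{equation}
and this mean has rank at most $4r$.

The vectors $\vect(G_i)$ are centered Gaussian with covariance $C_l\Lambda_i^{-1}\preceq I$. The next lemma is proved in Appendix \ref{app:conc}.

\begin{lem}\label{lem:conc}
With probability at least $1-(2m+4)e^{-20d}$, the following hold.
\begin{enumerate}
\item[(a)] $\max_i\|G_i\|\le C\sqrt d$.
\item[(b)] $\|A-\EE A\|\le C\sqrt{md}$.
\item[(c)] For every $N\in\RR^{d_1\times d_2}$ of rank at most $32r$,
$$\Big|\sum_i\big(\ip{G_i}N^2-\EE\ip{G_i}N^2\big)\Big|\le C\big(\sqrt{mrd}+rd\big)\|N\|_F^2 .$$
\end{enumerate}
\end{lem}

\subsection{Part 3}
Fix data and dithers in the event of Lemma \ref{lem:conc}.

\medskip\noindent\emph{Step 1: every query satisfies (\ref{eq:gausscond}).} Let $Q\in\OO_{d,k}$ be arbitrary, with $k\le16r$. Here $p=dk\le n^2$, so $a\le40\sqrt{\log n}$. By (a), if $C_1$ is large,
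$$\|z_i\|\le\sqrt k\,\|G_i\|\le C\sqrt{rd}\le\tau s/a .$$
Next let $B\in\RR^{d\times k}$ have $\|B\|_F=1$. Then
$$\ip{z_i}{\vect(B)}=b_i\ip{(G_i)_*}{BQ^\top}=b_i\ip{G_i}{N},$$
where $N$ is the upper right block of $BQ^\top$ plus the transpose of its lower left block. This $N$ has rank at most $2k\le32r$, and $\|N\|_F^2\le2$. By the definition of $S$, we have $\vect(B)^\top S\vect(B)=\sum_i\EE\ip{G_i}N^2$. Since $b_i^2=1$, part (c) gives
$$\Big\|\sum_iz_iz_i^\top-S\Big\|\le2C\big(\sqrt{mrd}+rd\big).$$
On the other hand, $\tau s^2\ge C_1^2(2\sqrt{mrd}+rd)$. So the second condition in (\ref{eq:gausscond}) also holds for large $C_1$. Both bounds are uniform in $Q$, and therefore cover adaptively chosen queries.

\medskip\noindent\emph{Step 2: passing to Gaussian answers.} We have $\sum_iz_i=\vect(AQ)$. Apply Theorem \ref{thm:gauss} to each query in turn. The law of $(Y_1,\dots,Y_T)$ is then within total variation distance $T\beta$ of a process of the form in Lemma \ref{lem:power}. For large $C_1$, part (b) gives $\|A-\EE A\|\le s\sqrt d$, and part (a) gives $\|A\|\le ms$. Lemma \ref{lem:power} with $h=4r$ now yields $\|\what A-\EE A\|\le Cs\sqrt d$. The total probability of failure is at most
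$$(2m+4)e^{-20d}+T\beta+(1+m)e^{-T}+2Te^{-20d}\le(3m+5+3T)n^{-20}\le30n^{-19},$$
where we used $d\ge\log n$ and $T\le8n$.

\medskip\noindent\emph{Step 3: rescaling.} Taking a block does not increase the spectral norm. By (\ref{eq:mean}),
$$\|\what\Delta-\Delta\|\le(1-\bar p)\|\Delta\|+C\frac\lambda{\sqrt{C_l}}\cdot\frac{s\sqrt d}{m}.$$
Since $1/\tau\le C\log(n)/\eps$, we have $s\sqrt d/m\le C\alpha_{3/2}(m)$. This proves (\ref{eq:spec}). \qed

\subsection{Part 4}\label{app:one}
The one-query version is $\eps$-DP by the argument of Part 1. Part 2 and Step 1 of Part 3 apply to it unchanged. Up to an event of probability $30n^{-19}$, we therefore have $Y=AQ+E$ with $\|E\|\le Cs\sqrt d$, by (\ref{eq:net}) below, and $\|A-\EE A\|\le s\sqrt d$. Put $P=I-QQ^\top$. Then (\ref{eq:onequery}) gives
$$\what A=A-PAP+EQ^\top+QE^\top P,\qquad\text{so}\qquad\|\what A-\EE A\|\le Cs\sqrt d+\|P(\EE A)P\| .$$
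Since $P(M_0)_*=0$, we have $PM_*=P\Delta_*$. Hence
$$P\Delta_*P=PM_*M_*^\dagger M_*P=P\Delta_*M_*^\dagger\Delta_*P,$$
which has norm at most $\rho^2/\sigma_{\min}$. Now $\tau=\eps/5$, so $s\sqrt d/m\le C\alpha_{1/2}(m)$. We choose $C_2$ large enough to serve both versions, and obtain
\begin{equation}\label{eq:spec1}
\|\what\Delta-\Delta\|\le\frac\rho{16}+\frac{\rho^2}{\sigma_{\min}}+C_2\frac\lambda{\sqrt{C_l}}\,\alpha_{1/2}(m).
\end{equation}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
By transposition we may assume $d_1\ge d_2$. Let $V$ be the space of matrices supported on the first $r$ columns. Its dimension is $D=rd_1\ge rd/2$.

\medskip\noindent\emph{Step 1: a packing.} Let $\calB_q$ be the unit ball of $\|\cdot\|_q$ in $V$. A standard Gaussian element of $V$ has expected spectral norm at most $2\sqrt{d_1}$, so it lies in $4\sqrt{d_1}\,\calB_\infty$ with probability at least $1/2$. Its density is at most $(2\pi)^{-D/2}$. Therefore
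$$\vol(\calB_\infty)\ge\tfrac12\Big(\frac{2\pi}{16d_1}\Big)^{D/2}.$$
The balls $\calB_1$ and $\calB_\infty$ are polar to each other. The Blaschke--Santal\'o inequality gives $\vol(\calB_1)\vol(\calB_\infty)\le\vol(\calB_2)^2\le(2\pi e/D)^D$, and hence
$$\frac{\vol(\calB_1)}{\vol(\calB_\infty)}\le4\Big(\frac{16e}{r}\Big)^D\le\Big(\frac{200}r\Big)^D .$$
Fix $0<\eta<1$ and $0<\rho\le R$. Take a maximal set $M^{(1)},\dots,M^{(N)}$ in $\rho\calB_\infty\subset\MM_r(R)$ with pairwise nuclear distances greater than $\eta\rho r/200$. Comparing volumes gives $N\ge\eta^{-D}$. On $V$ we have $\|\cdot\|_q\ge r^{1/q-1}\|\cdot\|_1$. So the closed Schatten-$q$ balls $\calS_j$ in $\RR^{d_1\times d_2}$ with centers $M^{(j)}$ and radius $\eta\rho r^{1/q}/400$ are disjoint.

Let $\PP_j$ be the law under $M^{(j)}$ and $\PP_0$ the law under $M=0$. We show that
\begin{equation}\label{eq:success}
\PP_j(\what M\in\calS_j)\ge1/2\quad\text{for all }j
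\end{equation}
is impossible for three choices of $(\eta,\rho)$. The first two are needed only when $\sigma_\xi>0$. In that case the Kullback--Leibler divergence between $\PP_j$ and $\PP_0$ for one observation is at most $C_ur\rho^2/(2\sigma_\xi^2)$.

\medskip\noindent\emph{Step 2: the term $l_1$.} Take $\eta=1/64$ and $\rho=R\wedge\sigma_\xi\sqrt{d_1/(C_un)}$. The divergence for the whole sample is at most $D/2$. By Fano's inequality, the average of the probabilities in (\ref{eq:success}) is at most $(D/2+\log2)/(D\log64)<1/2$.

\medskip\noindent\emph{Step 3: the term $l_2$.} Take $\eta=1/64$ and $\rho=R\wedge\big(\sigma_\xi\sqrt r\,d_1/(2\sqrt{C_u}\,n\eps)\big)$. By Pinsker's inequality, the samples under $\PP_j$ and $\PP_0$ can be coupled so that the expected number of differing observations is at most $n\sqrt{C_ur}\rho/(2\sigma_\xi)\le D/(4\eps)$. With probability at least $3/4$, they differ in at most $D/\eps$ places. Group privacy and (\ref{eq:success}) give $\PP_0(\what M\in\calS_j)\ge e^{-D}/4$. Summing over $j$ yields $64^D\le4e^D$, which is false.

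\medskip\noindent\emph{Step 4: the term $l_3$.} Take $\eta=e^{-n\eps/D}/3$ and $\rho=R$. Any two data sets differ in at most $n$ places, so (\ref{eq:success}) gives $\PP_0(\what M\in\calS_j)\ge e^{-n\eps}/2$. Summing yields $3^De^{n\eps}\le2e^{n\eps}$, which is false.

\medskip
For each choice, some $M^{(j)}$ thus has error greater than $\eta\rho r^{1/q}/400$ with probability at least $1/2$. The largest of the three values of $\eta\rho$ is at least $c\min\{R,l_1+l_2+l_3\}$. \qed

\section{Proofs of Theorem \ref{thm:main}, Corollary \ref{cor:size} and Theorem \ref{thm:refine}}\label{app:main}
Part 1 proves the claims on privacy and running time. Part 2 shows that $\|\wt M-M\|\le\rho_J$, and Part 3 bounds $\rho_J$.

\subsection{Part 1}
The batches are fixed in advance and disjoint. Replacing one observation changes the conditional law of at most one $\what\Delta_j$ given the earlier outputs. By Theorem \ref{thm:spec}, that law changes by a factor of at most $e^\eps$. So the whole sequence of outputs is $\eps$-DP.

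If $J=0$, the algorithm returns zero. If $J\ge1$, then $n\ge m_0\ge d/\eps$. There are at most $nT$ calls to Algorithm \ref{alg:gauss}, each with $p$, $1/\tau$ and $1/\beta$ polynomial in $n$. The running time is therefore polynomial.

\subsection{Part 2}
We show by induction that $\|M_j-M\|\le\rho_j$. This holds for $j=0$. Suppose it holds for some $j<J$, and condition on the earlier rounds. Batch $j$ is independent of $M_j$, and $d\le m_j\le n$. In this round $\lambda/\sqrt{C_l}=g_j\rho_j$. For either value of $\gamma$, the choice of $m_j$ gives
\begin{equation}\label{eq:contract}
C_2\,g_j\,\alpha_\gamma(m_j)\le C_2\big(C_3^{-1/2}+C_3^{-1}\big)\le1/8 .
\end{equation}
By Theorem \ref{thm:spec}, the matrix $B=M_j+\what\Delta_j$ satisfies $\|B-M\|\le\rho_j/4$, except with probability $30n^{-19}$. Since $M$ has rank at most $r$, we have $\|\SVDr(B)-B\|\le\|B-M\|$. Hence $\|M_{j+1}-M\|\le\rho_j/2=\rho_{j+1}$.

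There are at most $n/2$ rounds, so $\|\wt M-M\|\le\rho_J$ with probability at least $1-15n^{-18}$. The difference has rank at most $2r$, and thus $\|\wt M-M\|_q\le(2r)^{1/q}\rho_J$ for all $q$.

\subsection{Part 3}
This part is deterministic and holds for either value of $\gamma$. Put $x_j=\sigma_\xi/(\sqrt{C_l}\rho_j)$, so that $x_{j+1}=2x_j$ and $g_j\le4x_j+6\sqrt{r\kappa_\Lambda}$. By the maximality of $J$ and a geometric sum,
$$\frac n2<\sum_{j=0}^Jm_j\le C\Big((J+1)n_\gamma+x_J^2d+x_J\frac{\sqrt r\,d\log^\gamma n}{\eps}\Big).$$
One of the three terms in the bracket is at least $n/(6C)$. If it is the first, then $\rho_J\le2R\exp(-cn/n_\gamma)$. Otherwise $x_J\ge c/\alpha_\gamma(n)$. In all cases,
\begin{equation}\label{eq:rhoJ}
\rho_J\le C\frac{\sigma_\xi}{\sqrt{C_l}}\,\alpha_\gamma(n)+2R\exp(-cn/n_\gamma).
\end{equation}
Also $\rho_J\le R$. Taking $\gamma=3/2$ proves Theorem \ref{thm:main}. \qed

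\subsection{Proof of Corollary \ref{cor:size}}
Let $c$ be the constant in (\ref{eq:rhoJ}), and take $C_4\ge2\vee(2/c)$. Suppose that (\ref{eq:size}) holds with $n_\gamma$ in place of $n_{3/2}$. Then $n\ge n_\gamma\ge\kappa_\Lambda rd$. The quantity $\exp(-cn/(2n_\gamma))$ is at most $\sigma_\xi/(\sqrt{rC_u}R)$, and also at most $2n_\gamma/(cn)$. Multiplying the two bounds gives
$$R\exp(-cn/n_\gamma)\le\frac{2\sigma_\xi}{c\sqrt{C_l}}\Big(\frac{\sqrt{\kappa_\Lambda r}\,d}{n}+\frac{\sqrt r\,d\log^\gamma n}{n\eps}\Big)\le\frac{2\sigma_\xi}{c\sqrt{C_l}}\,\alpha_\gamma(n).$$
Therefore
\begin{equation}\label{eq:rhoJ2}
\rho_J\le C\,\sigma_\xi\,\alpha_\gamma(n)/\sqrt{C_l}.
\end{equation}
The corollary is the case $\gamma=3/2$. \qed

\subsection{Proof of Theorem \ref{thm:refine}}
The two stages use disjoint observations, and the radius $R'=\rho_J$ passed between them does not depend on the data. Privacy and running time follow as in Part 1.

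By Part 2, $\|\wt M-M\|\le R'$ with probability at least $1-15n^{-18}$. By (\ref{eq:rhoJ2}), $R'\le\sigma_{\min}/16$ if $C_5$ is large. Every radius $\rho$ of the second stage is at most $R'$. So (\ref{eq:spec1}) and (\ref{eq:contract}) bound the error of each $\what\Delta_j$ in that stage by $\rho/16+\rho/16+\rho/8=\rho/4$, and the induction of Part 2 goes through.

Since $R'\le R$ and $n_{1/2}\le n_{3/2}$, condition (\ref{eq:size}) also holds with $R'$ and $n_{1/2}$. The final radius therefore satisfies (\ref{eq:rhoJ2}) with $\gamma=1/2$. The total probability of failure is at most $30n^{-18}\le n^{-10}$. \qed

\section{Proofs of Technical Lemmas}\label{app:lemmas}
We use a standard consequence of the net argument; see the proof of Theorem 4.4.5 in \citet{vershynin2018}. If a random $p_1\times p_2$ matrix $B$ has sub-Gaussian norm $\|x^\top By\|_{\psi_2}\le w$ for all unit vectors $x,y$, then
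\begin{equation}\label{eq:net}
\PP\big(\|B\|>Cw(\sqrt{p_1+p_2}+t)\big)\le2e^{-t^2}\qquad\text{for all }t\ge0 .
\end{equation}
In particular, $(\EE\|B\|^4)^{1/4}\le Cw\sqrt{p_1+p_2}$.

\subsection{Proof of Lemma \ref{lem:power}}\label{app:power}
We first bound the pseudo-inverse of a Gaussian matrix with arbitrary mean. Bounds of this kind are due to \citet{burgisser2010}. The short proof below uses the random test vector of \citet{sankar2006}.

\begin{lem}\label{lem:smooth}
Let $F$ be a Gaussian $h\times4h$ matrix with any mean, such that the covariance of $\vect(F)$ is at least $s^2I/2$. Then $F$ has full row rank almost surely, and $\EE\|F^\dagger\|^2\le6e/(hs^2)$.
\end{lem}

\begin{proof}
Write $F$ as the sum of a matrix with independent $\calN(0,s^2/2)$ entries and an independent remainder. After conditioning on the remainder and rescaling, it suffices to show $\EE\|F^\dagger\|^2\le3e/h$ when the covariance is $I$.

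Let $x$ be a fixed unit vector. After a rotation of the rows, we may assume that $x$ is the first coordinate vector. Then $\|F^\dagger x\|^{-1}$ is the distance from the first row of $F$ to the span of the others. Given the other rows, its square is non-central chi-square with $3h+1$ degrees of freedom, which stochastically dominates the central law. Hence
$$\EE\|F^\dagger x\|^{2h}\le\prod_{j=1}^h(3h+1-2j)^{-1}\le h^{-h}.$$
Let $g\sim\calN(0,I_h)$ be independent of $F$. As $\EE\|g\|^{2h}\le(3h)^h$, we get $\EE\|F^\dagger g\|^{2h}\le3^h$. On the other hand, $\|F^\dagger g\|\ge\|F^\dagger\|\,|\ip gv|$, where $v$ is a leading right singular vector of $F^\dagger$. So $\EE\|F^\dagger g\|^{2h}\ge(2h-1)!!\,\EE\|F^\dagger\|^{2h}$. Since $(2h-1)!!\ge(h/e)^h$, we obtain $\EE\|F^\dagger\|^{2h}\le(3e/h)^h$. Jensen's inequality completes the proof.
\end{proof}

We turn to Lemma \ref{lem:power}. Put $\nu=s\sqrt d$. By (\ref{eq:net}), $\max_t\|E_t\|\le C\nu$ except with probability $2Te^{-20d}$. Moreover,
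\begin{equation}\label{eq:cand}
\|A_t-A\|\le\|(I-Q_{t-1}Q_{t-1}^\top)A\|+\|E_t\| .
\end{equation}
Suppose that more than half of the $A_t$ are within distance $\zeta$ of $A$. Then the ball that defines the median has radius at most $2\zeta$ and contains one of them, so $\|\what A-A\|\le3\zeta$. It is thus enough to bound the first term in (\ref{eq:cand}) by $C\nu$ for more than half of the indices. This term vanishes if $k=d$. We assume from now on that $k=4h<d$.

\medskip\noindent\emph{Step 1: a measure of progress.} Let $U\in\OO_{d,h}$ hold eigenvectors of $A$ for $h$ eigenvalues $\theta_1,\dots,\theta_h$ of largest modulus. Let $\Theta=\operatorname{diag}(\theta_j)$, and let $U_\perp$ be an orthonormal complement of $U$. The hypothesis gives $\|U_\perp^\top A\|\le\nu$. Put
$$N_t=U^\top E_t,\qquad F_t=U^\top Y_t=\Theta U^\top Q_{t-1}+N_t .$$
Given the past, $N_t$ is centered Gaussian with covariance between $s^2I/2$ and $3s^2I/2$. In particular, $F_t$ has full row rank almost surely. For $x\in\RR^h$ and $t\ge1$ we can therefore define
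$$\phi_t(x)=\min\big\{\|U_\perp^\top y\|:\ y\in\operatorname{range}(Q_t),\ U^\top y=x\big\}.$$
Let $K\ge1$ be an absolute constant, chosen below. Let $\calH\subset\RR^h$ be the coordinate subspace of the indices with $|\theta_j|>K\nu$, and set
$$\omega_t=\frac1{K\nu}\sup\{\phi_t(\Theta x):\ x\in\calH,\ \|x\|\le1\}.$$
The distance from $U\Theta x$ to the range of $Q_t$ is at most $\phi_t(\Theta x)$. All eigenvalues of $A$ not represented in $\calH$ have modulus at most $K\nu$. Hence
\begin{equation}\label{eq:resid}
\|(I-Q_tQ_t^\top)A\|\le K\nu(1+\omega_t).
\end{equation}

\medskip\noindent\emph{Step 2: a recursion.} Let $t\ge2$ and let $x\in\calH$ have $\|x\|\le1$. Then $x=\Theta x'$ for some $x'\in\calH$ with $\|x'\|\le1/(K\nu)$, so $\phi_{t-1}(x)\le\omega_{t-1}$. Thus there is a $v\in\RR^k$ with $U^\top Q_{t-1}v=x$ and $\|v\|\le1+\omega_{t-1}$. We have $F_tv=\Theta x+N_tv$. The corrected vector $v'=v-F_t^\dagger N_tv$ therefore satisfies $F_tv'=\Theta x$. Use $y=Y_tv'$ in the definition of $\phi_t(\Theta x)$, and note that $\|U_\perp^\top Y_t\|\le\nu+\|E_t\|$. This gives
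\begin{equation}\label{eq:rec}
\omega_t\le\frac{\chi_t}K(1+\omega_{t-1}),\qquad\chi_t:=\Big(1+\frac{\|E_t\|}\nu\Big)\big(1+\|F_t^\dagger\|\,\|N_t\|\big).
\end{equation}
For $t=1$, the choice $y=Y_1F_1^\dagger\Theta x$ gives
$$\omega_1\le\frac1K\Big(1+\frac{\|E_1\|}\nu\Big)\|F_1^\dagger\|\,\|A\| .$$
Condition on the past. By (\ref{eq:net}), $\|E_t\|/\nu$ and $\|N_t\|/(s\sqrt h)$ have fourth moments bounded by an absolute constant. By Lemma \ref{lem:smooth}, the same is true of the second moment of $s\sqrt h\,\|F_t^\dagger\|$. H\"older's inequality yields an absolute constant $C_*\ge1$, not depending on $K$, with
$$\EE(\chi_t\mid\text{past})\le C_*\qquad\text{and}\qquad\EE\,\omega_1\le\frac{C_*\|A\|}{Ks}.$$
We now fix $K=3e^8C_*$.

\medskip\noindent\emph{Step 3: counting the bad iterates.} Let $\ell_t$ be the number of $j\in\{2,\dots,t\}$ with $\omega_j>1$, and put $\Phi_t=(1+\omega_t)e^{8\ell_t}$. Considering the cases $\omega_t\le1$ and $\omega_t>1$ separately shows that
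$$\Phi_t\le(2+2e^8\omega_t)\,e^{8\ell_{t-1}} .$$
By (\ref{eq:rec}) and the choice of $K$,
$$\EE(\Phi_t\mid\text{past})\le\Big(2+\frac23(1+\omega_{t-1})\Big)e^{8\ell_{t-1}}\le e\,\Phi_{t-1}.$$
So $\EE\Phi_T\le e^T(1+\|A\|/s)$, and Markov's inequality gives
$$\PP(\ell_T\ge T/4)\le(1+\|A\|/s)e^{-T}.$$
Outside this event, more than $3T/4-2\ge T/2$ indices $t\in\{3,\dots,T\}$ have $\omega_{t-1}\le1$. For each of them, (\ref{eq:resid}) bounds the first term of (\ref{eq:cand}) by $2K\nu$. \qed

\subsection{Proof of Lemma \ref{lem:conc}}\label{app:conc}
For unit vectors $x,y$, the variable $x^\top G_iy$ is centered Gaussian with variance at most one. Part (a) follows from (\ref{eq:net}) and a union bound, with failure probability $2me^{-20d}$. The variables $b_i\,x^\top G_iy$ are independent and have the same moduli as $x^\top G_iy$. Their centered sum therefore has sub-Gaussian norm at most $C\sqrt m$. So (\ref{eq:net}) gives (b), with failure probability $2e^{-20d}$.

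Part (c) is the usual restricted isometry argument. Let $\calS$ be the set of matrices of rank at most $32r$ and unit Frobenius norm. By Lemma 3.1 of \citet{candes2011}, it contains a $1/8$-net $\calS_0$ of size at most $72^{32r(d+1)}$. Define the bilinear form
$$\Psi(N,N')=\sum_i\big(\ip{G_i}N\ip{G_i}{N'}-\EE\ip{G_i}N\ip{G_i}{N'}\big),$$
and let $\Xi$ be the supremum of $|\Psi|$ on $\calS\times\calS$. For fixed $N,N'\in\calS$, the summands are independent with bounded sub-exponential norm. Bernstein's inequality and a union bound give $|\Psi|\le C(\sqrt{mrd}+rd)$ on $\calS_0\times\calS_0$, except with probability $2e^{-20d}$.

The difference between a point of $\calS$ and its nearest net point has rank at most $64r$. It is thus a sum of two matrices of rank at most $32r$ and Frobenius norm at most $1/8$. Replacing the two arguments of $\Psi$ one at a time gives $\Xi\le C(\sqrt{mrd}+rd)+\Xi/2$, which proves (c). \qed

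\end{document}
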